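\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\Eq}{Eq}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Solving IQVIPs in closed loop]{An exact condition for solving inverse quasi-variational inequality problems in closed loop with unknown traffic dynamics}
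\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
Dynamical systems for inverse quasi-variational inequality problems, when applied to road pricing, assume that traffic is in equilibrium with the current tolls at every instant. In this paper, we determine which problems can be solved when the authority sees only the current link counts, does not know the network, and faces travelers who adjust at an unknown and arbitrarily uneven pace. We work in continuous time, with fixed demands, separable travel times and a common value of time. Suppose that the constraint map is continuous, with closed convex values in a compact subset of the open positive orthant. We prove that one well-posed controller drives the traffic to a solution on all strictly feasible networks if and only if the complementarity relation of the problem contains the subdifferential of a convex function. Necessity holds for deterministic controllers with arbitrary memory and gain. Sufficiency is obtained by a barrier feedback that needs no separation of time scales. For a fixed constraint set and travelers who respond as strongly as in the Smith dynamics, a variant of this feedback meets the constraints from any prescribed time on, whatever the initial state. We also give an example in which the known finite-time and fixed-time systems have periodic orbits for arbitrarily fast travelers.
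\par}

\medskip
\noindent{\bf [MSC Classification]} 47J20; 49J40; 90B20; 91A22; 93D40

\section{Introduction}

Throughout, $\R^n$ carries its Euclidean structure and $\B$ is the closed unit ball. Let $f(u)\in\R^n$ be the vector of equilibrium flows on $n$ links of a road network when these links carry the tolls $u\in\R^n$. Let $\Phi(u)$ be a closed convex set of acceptable flows. We study the inverse quasi-variational inequality problem (IQVIP) of road pricing: find $u^*$ such that
\begin{equation}\label{iqvip}
f(u^*)\in\Phi(u^*)\quad\text{and}\quad\langle u^*,z-f(u^*)\rangle\le0\quad\forall z\in\Phi(u^*).
\end{equation}
Replacing $(f,\Phi)$ by $(-f,-\Phi)$ gives the usual sign convention. If $\Phi(u)=\Omega$ is constant, \eqref{iqvip} is the inverse variational inequality problem (IVIP); see \cite{HHL}. In terms of the \emph{complementarity relation}
\[
M_\Phi(u)=\{y\in\Phi(u):\ \langle u,z-y\rangle\le0\ \ \forall z\in\Phi(u)\},
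\]
problem \eqref{iqvip} reads $f(u^*)\in M_\Phi(u^*)$.

Dey and Reich \cite{DR} proved exponential stability of a projection dynamical system for IQVIPs. Tran and Hai \cite{TH} rescaled it to obtain finite-time and fixed-time stability, and applied the result to road pricing. Both papers require strong monotonicity and a small Lipschitz constant for the motion of $\Phi$. Later work treats second-order systems \cite{HTV,SO}, predefined-time stability \cite{Tran,SO} and merely monotone IVIPs \cite{SAJ}.

The appeal of these methods is that they only observe $f$. An authority, however, observes the current traffic, which lags behind $f(u(t))$. It cannot even tell from the counts whether the rest of the network has settled. This leads to the question of this paper: which problems \eqref{iqvip} can be solved from the current counts alone?

Several partial answers are known. Sandholm \cite{San} showed that if the toll is a fixed gradient function of the current flows, then the travelers play a potential game, and a broad class of adjustment processes converges. Hard constraints are not of this form, because their multipliers are not functions of the flows. They have been treated for particular classes of day-to-day dynamics, by trial-and-error schemes \cite{XMH} and by primal-dual payoff dynamics \cite{MQO}. Another approach is to update tolls on a slower time scale than the traffic \cite{MKWS}. In the converse direction, Martins, Cert\'orio and Hankins \cite{MCH} proved that a continuous memoryless payoff mechanism is counterclockwise dissipative exactly when it is a potential game. That result describes the reach of one sufficient condition. It leaves open what a controller with memory can do.

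We answer the question for travelers whose adjustments lower their costs and who may pause for arbitrarily long periods, but not for good. Let $\Phi$ be continuous, with values in a compact subset of $(0,\infty)^n$ and $\inte\Phi(0)\neq\emptyset$, and consider the networks that can carry some flow in $\inte\Phi(0)$. Our main result, Theorem \ref{main}, states that a single well-posed controller makes the traffic converge to a solution on all these networks if and only if
\begin{equation}\label{cond}
\partial H(u)\subset M_\Phi(u)\ \text{ for all }u,\ \text{ for some convex function }H.
\end{equation}
The size of the Lipschitz constant of $\Phi$ plays no role. When \eqref{cond} fails, we also compute the best attainable accuracy, on networks with enough room around the constraint sets (Corollary \ref{tol}). Condition \eqref{cond} is a cyclic monotonicity condition, so the theorem resembles Rochet's characterization of implementable allocation rules \cite{Rochet}, although the setting is different.

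For sufficiency we combine Sandholm's potential argument with the barrier method \cite{FM}. The growing gains are in the spirit of funnel control \cite{IRS} and prescribed-time control \cite{SWHK}. The main new construction is in the proof of necessity. It is a network in which unobserved travelers use each success of the controller to power a further change of route, so that the traffic never settles.

The paper is organized as follows.

Section \ref{prelim} sets up the model and shows what a lag does to the systems of \cite{TH}.

Section \ref{suff} constructs the feedback and proves its convergence.

Section \ref{fixed} gives conditions for feasibility in fixed time and for convergence of the tolls.

Section \ref{nec} proves necessity and the main theorem.

Section \ref{ill} contains examples, and Section \ref{concl} concludes.

\section{Preliminaries}\label{prelim}

\subsection{Some notions on convex analysis}
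We write $P_\Omega$ and $\sigma_\Omega$ for the projection onto a closed convex set $\Omega$ and for its support function. If $H$ is proper, lower semicontinuous and convex, with conjugate $H^*$, then $y\in\partial H(u)$ if and only if $u\in\partial H^*(y)$. If $H$ is finite, then $\partial H(u)$ is the closed convex hull of the limits of gradients of $H$ at points tending to $u$ \cite[Theorem 25.6]{Rock}. We also use the following approximation theorem.

\begin{theorem}\cite{Aza}\label{aza}
Let $O\subset\R^n$ be open and convex, let $\varphi:O\to\R$ be convex, and let $\eps>0$. There is a $C^\infty$ convex function $\Theta$ with $\varphi\le\Theta\le\varphi+\eps$ on $O$.
\end{theorem}

\subsection{Networks and equilibrium points}
A \emph{network} is a finite directed graph with finitely many origin--destination (OD) pairs, each having a fixed demand. The routes of a pair are all its simple paths. The travel time of a link is a continuous, nonnegative, nondecreasing function of its flow. There are $n$ tolled links, and their travel times are strictly increasing.

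Let $X$ be the polytope of route flows, and let $y=\Delta x$ be the \emph{counts}, that is, the flows on the tolled links. The Beckmann function $B(x)\ge0$ is the sum over the links of the integrals of their travel times. It is convex and $C^1$. The route costs and the \emph{gap} are
\[
C(x,u)=\nabla B(x)+\Delta^Tu,\qquad g(x,u)=\max_{x'\in X}\langle C(x,u),x-x'\rangle .
\]
The flow $x$ is an \emph{equilibrium} for $u$ if $g(x,u)=0$, or equivalently if it minimizes $B(x)+\langle u,\Delta x\rangle$ on $X$. All equilibria for $u$ have the same counts, and these define $f(u)$. For a set-valued map $M$ on $\R^n$, put
\[
\Sol(M)=\{u:f(u)\in M(u)\},\qquad \Eq(M)=\{x\in X:g(x,u)=0\text{ for some }u\in\Sol(M)\}.
\]
Thus $\Sol(M_\Phi)$ is the solution set of \eqref{iqvip}.

\subsection{Controllers and adjustment processes}
A \emph{controller} is any map that assigns a toll vector $u(t)$ to each continuous history of counts $y|_{[0,t]}$. It receives no other information about the network. A \emph{trajectory} is a locally absolutely continuous curve $x(t)\in X$, on an interval starting at $0$, for which the resulting tolls are measurable and locally bounded. Along a trajectory we write $g(t)=g(x(t),u(t))$ and
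\[
\D(t)=-\langle C(x(t),u(t)),\dot x(t)\rangle .
\]
This is the rate at which travelers save costs by changing routes.

\begin{definition}
A trajectory is called
\begin{enumerate}[(a)]
\item \emph{rational} if $\D\ge0$ almost everywhere;
\item \emph{selfish} if, for almost every $t$, $\dot x$ is a nonnegative combination of vectors $e_{r'}-e_r$, where $r,r'$ are routes of the same OD pair and $C_{r'}<C_r$;
\item \emph{persistent} if it is defined on $[0,\infty)$ and
\begin{equation}\label{pers}
\D(t)\ge a(t)\,\omega(g(t))\quad\text{almost everywhere},
\end{equation}
for some convex $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$ and some locally integrable $a\ge0$ with $\int_0^\infty a\,dt=\infty$.
\end{enumerate}
\end{definition}

Each of (b) and (c) implies (a), which is the weak form of the rationality condition of Yang and Zhang \cite{YZ}. The function $a$ is the pace of the travelers. Neither $a$ nor $\omega$ is known to the controller.

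A \emph{rule} is a continuous map $G(x,C)$ with values in the tangent cone of $X$ at $x$ such that $\langle C,G(x,C)\rangle\le0$. One example is $G=0$. Another is the Smith rule \cite{Smith},
\[
G(x,C)=\sum_{r,r'}x_r[C_r-C_{r'}]_+(e_{r'}-e_r),
\]
where $r,r'$ run over routes of a common OD pair. It is selfish, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{smith}
\D\ge g^2/q,
\end{equation}
where $q$ is the total demand. If only some OD pairs follow it, \eqref{smith} holds for their contributions to $\D$ and $g$. The best response dynamics satisfies $\D=g$, so its trajectories are persistent too.

\begin{definition}
A controller is \emph{well posed} if, on every network and for every rule $G$, every rational trajectory on an interval $[0,t_0]$, $t_0\ge0$, extends to a trajectory on $[0,\infty)$ with $\dot x=G(x,C(x,u))$ for almost every $t>t_0$. It \emph{solves} $M$ on a network if every persistent trajectory satisfies $\dist(x(t),\Eq(M))\to0$.
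\end{definition}

Well-posedness only asks that closed-loop solutions exist for all time. It does not require uniqueness, continuity of the controller, or a bound on its gain.

\subsection{The projection dynamical systems in closed loop}
With the observed counts in place of $f(u)$, both systems of \cite{TH} take the form
\begin{equation}\label{th}
\dot u=\psi(\|T\|)\,T,\qquad T=y-P_{\Phi(u)}(y+\alpha u),
\end{equation}
where $\alpha>0$, $\psi$ is continuous on $(0,\infty)$, and $\psi(0+)=\infty$.

Consider three parallel tolled roads with travel times $x_j/24$, total demand $9$, and $\Phi(u)=u+[1,2]^3$. Then $u^*=(1,1,1)$ solves \eqref{iqvip}, with flow $x^*=(3,3,3)$. Let $\Pi$ be the orthogonal projection onto the plane of vectors with zero sum, and identify this plane isometrically with $\mathbb C$. Near $(x^*,u^*)$, let the travelers follow
\begin{equation}\label{rot}
\dot x=-\kappa\zeta\,\Pi C,\qquad \zeta=(12-5\mathrm i)/13 .
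\end{equation}

\begin{proposition}\label{cycle}
For every sufficiently large $\kappa$, the system \eqref{th}, \eqref{rot} has a nonconstant periodic orbit along which the travelers are selfish and persistent.
\end{proposition}

\begin{proof}
Write $\xi=x-x^*$ and $v=u-u^*$, and take both in the plane. Near $(x^*,u^*)$ we have $T=\xi-v$ and $\Pi C=\xi/24+v$. For large $\kappa$ there is a small $\rho>0$ with $\psi(5\rho)=\kappa/24$. Since $\zeta(25+5\mathrm i)=25-5\mathrm i$, the functions
\[
v(t)=\rho\exp(5\mathrm i\kappa t/24),\qquad \xi(t)=(1+5\mathrm i)v(t)
\]
solve both equations. On this orbit $\D$ is a positive constant and $g$ is bounded, which gives persistence.

For almost every $t$ the costs are distinct, say $C_1>C_2>C_3$. The improving directions $e_2-e_1$ and $e_3-e_2$ generate the sector of half-angle $60^\circ$ about $e_3-e_1$. The vector $-\Pi C$ lies within $30^\circ$ of this axis, and $|\arg\zeta|<30^\circ$. Hence $\dot x$ lies in the sector.
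\end{proof}

\section{Closed-loop convergence analysis}\label{suff}

In this section and the next we make the following assumption.

\medskip
({\bf A}) The function $H:\R^n\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, $\Psi=H^*$, and $O=\inte\dom\Psi$ is nonempty.
\medskip

Put $\tau(t)=e^{-t^2}$ and $d(y)=\dist(y,\R^n\setminus O)$, with $1/d=0$ if $O=\R^n$. A \emph{barrier family} is a family of convex $C^1$ functions $\Psi_t:O\to\R$, $t\ge0$, such that $\Psi_t(y)$ is locally Lipschitz in $(t,y)$ and nonincreasing in $t$, the gradient $\nabla\Psi_t(y)$ is continuous in $(t,y)$, and
\begin{equation}\label{barrier}
\Psi+\tau(t)/d\le\Psi_t\le\Psi+c\,\tau(t)(1+1/d)\quad\text{on }O
\end{equation}
for some constant $c$.

\begin{lemma}
A barrier family exists.
\end{lemma}

\begin{proof}
The function $\beta=1+1/d$ is convex on $O$, because $d$ is concave and positive there. Since $\beta\ge1$, Theorem \ref{aza} gives smooth convex functions $\Theta_m$, $m\ge0$, with $\Psi+2^{-m}\beta\le\Theta_m\le\Psi+2^{1-m}\beta$. In particular $\Theta_{m+1}\le\Theta_m$. When $\tau(t)=(1-s)2^{-m}+s2^{-m-1}$ with $s\in[0,1]$, set $\Psi_t=(1-s)\Theta_m+s\Theta_{m+1}$. Then \eqref{barrier} holds with $c=2$.
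\end{proof}

Fix a barrier family and a point $y^0\in O$. For $k\ge2$ let
\[
O_k=y^0+(1-1/k)(\overline O-y^0).
\]
These closed convex subsets of $O$ increase with $k$ and eventually contain any given compact subset of $O$. Let $k(t)\ge2$ be an increasing $C^1$ gain, and let $t_1$ be the first time at which $y(t)\in O_{2k(t)}$. We use the controller
\begin{equation}\label{ctrl}
u(t)=\begin{cases}
k(t)\,\dfrac{y(t)-P_{O_{k(t)}}(y(t))}{\|y(t)-P_{O_{k(t)}}(y(t))\|},& t<t_1,\\[3mm]
\nabla\Psi_t(y(t)),& t\ge t_1 .
\end{cases}
\end{equation}
On histories for which this formula is undefined, set $u=0$. The first stage pushes the counts into $O$. The second keeps them there behind a barrier that is lowered over time. Lowering the barrier decreases the potential of the travelers, and this is why its speed need not be matched to theirs.

Suppose that the network has a flow $\hat x\in X$ with $\hat y=\Delta\hat x\in O$, and choose $r>0$ with $\hat y+r\B\subset O$. Define
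\[
J(x)=B(x)+\Psi(\Delta x),\qquad J^*=\min_XJ .
\]
As $\Psi$ is continuous at $\hat y$, the subdifferential sum rule shows that $x$ minimizes $J$ if and only if $g(x,u)=0$ for some $u\in\partial\Psi(\Delta x)$. Hence the set of minimizers is $\Eq(\partial H)$. All minimizers have the same counts $y^*$, because $B$ is strictly convex in the counts.

\begin{lemma}\label{stage1}
For $t<t_1$, the nonnegative function $F=B(x)/k+\dist(y,O_k)$ satisfies $\dot F\le-\D/k$ almost everywhere. Moreover, $g\ge rk/2$ once $k$ is large enough.
\end{lemma}

\begin{proof}
The function $F$ is locally Lipschitz in $(k,x)$ and nonincreasing in $k$, and its gradient in $x$ is $C(x,u)/k$. This proves the first claim. For large $k$ we have $\hat y+r\B\subset O_k$. Since $u/k$ is a unit outer normal of $O_k$ at $P_{O_k}(y)$, we get $\langle u,y-\hat y\rangle\ge rk$. Therefore $g\ge\langle C,x-\hat x\rangle\ge rk+\langle\nabla B(x),x-\hat x\rangle$, and the last term is bounded on $X$.
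\end{proof}

\begin{lemma}\label{stage2}
Along a rational trajectory, $y(t)\in O$ for all $t\ge t_1$. For these $t$, the function $E=B(x)+\Psi_t(y)-J^*$ satisfies $\dot E\le-\D$ almost everywhere, and
\begin{equation}\label{energy}
J(x)-J^*+\tau/d(y)\le E\le g+c_1\sqrt\tau,
\end{equation}
where $c_1$ does not depend on the trajectory.
\end{lemma}

\begin{proof}
As long as $y\in O$, the gradient of $E$ in $x$ is $C(x,u)$, and $\Psi_t$ is nonincreasing in $t$. So $\dot E\le-\D\le0$. The left inequality in \eqref{energy} follows from \eqref{barrier}. It gives $\tau(t)/d(y(t))\le E(t_1)$, so $y$ cannot reach the boundary of $O$ in finite time.

Let $x^*$ minimize $J$, and put $x^s=(1-s)x^*+s\hat x$ with $0<s\le1$. Then $d(\Delta x^s)\ge sr$. By convexity and \eqref{barrier},
\[
E\le\langle C,x-x^s\rangle+B(x^s)+\Psi_t(\Delta x^s)-J^*
\le g+s(J(\hat x)-J^*)+c\tau\Big(1+\frac1{sr}\Big).
\]
Take $s=\sqrt\tau$.
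\end{proof}

The main result of this section is the following.

\begin{theorem}\label{conv}
Let {\bf (A)} hold and take $k(t)=2+t$. Then the controller \eqref{ctrl} is well posed. On every network with $\Delta X\cap O\ne\emptyset$, every persistent trajectory has the following properties.
\begin{enumerate}[\rm(i)]
\item The time $t_1$ is finite, $\dist(x(t),\Eq(\partial H))\to0$, and $y(t)\to y^*$.
\item For each $\eta>0$, the integral of $a$ over $\{t:\dist(u(t),\Sol(\partial H))\ge\eta\}$ is finite.
\item If $\D\ge\kappa g$ with $\kappa>0$, then $J(x(t))-J^*=O(e^{-\kappa t})$. If $\D\ge\kappa g^p$ with $p>1$, then $J(x(t))-J^*=O(t^{-1/(p-1)})$.
\end{enumerate}
In particular, on these networks the controller solves every $M$ that contains $\partial H$.
\end{theorem}

\begin{proof}
In each stage the feedback is continuous in $(t,y)$ on an open set. For any rule, the Peano--Nagumo theorem therefore gives local solutions in $X$. On bounded time intervals the tolls are bounded: by $k(t)$ in the first stage, and by Lemma \ref{stage2} in the second, which can begin only if $\Delta X\cap O\neq\emptyset$. Hence solutions extend to $[0,\infty)$, and the controller is well posed.

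(i) Suppose that $t_1=\infty$. By Lemma \ref{stage1}, $\dot F\le-a\,\omega(rk/2)/k$ for large $t$. Since $\omega(s)/s$ is positive and nondecreasing, $F\to-\infty$, which is impossible. So $t_1<\infty$, and Lemma \ref{stage2} gives
\begin{equation}\label{finite}
\int_{t_1}^\infty a\,\omega(g)\,dt\le E(t_1).
\end{equation}
Thus $\liminf g=0$. As $E$ is nonincreasing, \eqref{energy} yields $E\to0$ and $J(x(t))\to J^*$. By lower semicontinuity, every limit point of $x(t)$ minimizes $J$.

(ii) By \eqref{finite}, it suffices to show that $\dist(u(s_m),\Sol(\partial H))\to0$ whenever $s_m\to\infty$ and $g(s_m)\to0$. For $t\ge t_1$ and $z\in O$, convexity gives
\begin{equation}\label{subgrad}
\Psi_t(z)\ge\Psi(y(t))+\langle u(t),z-y(t)\rangle .
\end{equation}
The functions $\Psi_t\le\Psi_0$ are bounded above on $\hat y+r\B$, and $\Psi$ is bounded below on $\Delta X$. Maximizing over $z\in\hat y+r\B$, we obtain
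\[
r\|u\|\le\langle u,y-\hat y\rangle+c_2\le g+c_3
\]
for some constants $c_2,c_3$. So $u(s_m)$ is bounded. Let $(\bar x,\bar u)$ be a limit point of $(x(s_m),u(s_m))$. Then $g(\bar x,\bar u)=0$, and so $f(\bar u)=y^*$. In the limit, \eqref{subgrad} becomes $\Psi(z)\ge\Psi(y^*)+\langle\bar u,z-y^*\rangle$ for $z\in O$. This extends to $z\in\dom\Psi$ by convexity along the segment from $z$ to $\hat y$. Hence $y^*\in\partial H(\bar u)$, that is, $\bar u\in\Sol(\partial H)$.

(iii) In the first case \eqref{energy} gives $\dot E\le-\kappa E+\kappa c_1\sqrt\tau$, and $e^{\kappa t}\sqrt{\tau(t)}$ is integrable. In the second case fix $t\ge2t_1$ with $t>0$. On $[t/2,t]$, the function $Z=E-c_1\sqrt{\tau(t/2)}$ satisfies $\dot Z\le-\kappa[Z]_+^p$. Therefore
\[
E(t)\le c_1\sqrt{\tau(t/2)}+\big((p-1)\kappa t/2\big)^{-1/(p-1)}.\qedhere
\]
\end{proof}

The rates in (iii) are those that the same inequalities give for the Beckmann function of an untolled network. In this sense the search for the tolls does not slow the traffic down.

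\section{Fixed-time feasibility and convergence of the tolls}\label{fixed}

No controller can bring every network to equilibrium in finite time. Indeed, an untolled OD pair that shares no link with the others cannot be influenced, and under the Smith rule with affine travel times it converges only asymptotically. The constraints, however, can be met in fixed time.

\begin{theorem}\label{fxt}
Let {\bf (A)} hold, fix $T_{\max}>0$, and use \eqref{ctrl} with $k(t)=2\exp(1/(T_{\max}-t))$. Consider a network with $\Delta X\cap O\ne\emptyset$. If a trajectory on $[0,T_{\max})$ satisfies
\begin{equation}\label{super}
\D\ge\kappa g^p\qquad\text{for some }\kappa>0\text{ and }p>1,
\end{equation}
then $t_1<T_{\max}$. A trajectory on $[0,\infty)$ satisfying \eqref{super} has $y(t)\in O$ for all $t\ge T_{\max}$, and has properties {\rm(i)--(iii)} of Theorem \ref{conv}. Every rule that guarantees \eqref{super} generates such a trajectory from every initial state.
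\end{theorem}

\begin{proof}
If the first stage lasted for all $t<T_{\max}$, Lemma \ref{stage1} would give $\dot F\le-\kappa(r/2)^pk^{p-1}$ near $T_{\max}$. The function $k^{p-1}$ is not integrable there, which contradicts $F\ge0$. So $t_1<T_{\max}$. The remaining claims follow as in Theorem \ref{conv}, since the second stage is unchanged.
\end{proof}

For the IVIP we take $H=\sigma_\Omega$, so that $O=\inte\Omega$. The constraint $y(t)\in\Omega$ then holds at all times $t\ge T_{\max}$. The controller does not depend on the network, the initial state, $\kappa$ or $p$. The condition $p>1$ cannot be dropped, because the best response dynamics has bounded speed.

Theorem \ref{conv}(ii) allows occasional spikes in the tolls. We now exclude them for the IVIP on a polyhedron with nonempty interior,
\[
\Omega=\{y:s_i(y)\ge0,\ 1\le i\le m\},\qquad s_i(y)=b_i-\langle\nu_i,y\rangle,\quad\|\nu_i\|=1 .
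\]
Here $d=\min_is_i$, so $\Psi_t=\tau\sum_i1/s_i$ is a barrier family. The second stage becomes
\begin{equation}\label{poly}
u=\sum_i\lambda_i\nu_i,\qquad\lambda_i=\tau(t)/s_i(y)^2 .
\end{equation}

\begin{theorem}\label{tolls}
Let $\Delta X\cap\inte\Omega\neq\emptyset$. Consider a trajectory as in Theorem \ref{conv} or Theorem \ref{fxt}, with second stage \eqref{poly}. Suppose that it follows a rule $G$ and satisfies \eqref{pers} with $a\equiv1$. Then $u(t)$ is bounded, and its distance to the solution set of the IVIP tends to $0$.
\end{theorem}

\begin{proof}
Let $\Lambda$ be the set of Lagrange multipliers of the problem $\min\{B(x):x\in X,\ \Delta x\in\Omega\}$. By the Slater condition it is nonempty and compact. For $\lambda^*\in\Lambda$, the toll $u^*=\sum_i\lambda_i^*\nu_i$ solves the IVIP, and every minimizer is an equilibrium for $u^*$. Put
\[
V(\lambda^*,\lambda)=\sum_i\frac{(\sqrt{\lambda_i}-\sqrt{\lambda_i^*})^2}{\sqrt{\lambda_i}},\qquad W(t)=\min_{\lambda^*\in\Lambda}V(\lambda^*,\lambda(t)).
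\]
A bound on $V$ gives bounds on $\lambda_i$ and on $\lambda_i^*/\sqrt{\lambda_i}$. It is therefore enough to prove that $W(t)\to0$.

We use the following observation twice. Suppose that $(x,\lambda)\to(\bar x,\bar\lambda)$ along a sequence of times tending to infinity. Then $\bar x$ is a minimizer, and $\bar\lambda$ is complementary to it because $\lambda_is_i=\sqrt{\tau\lambda_i}\to0$. If also $g\to0$ along the sequence, then $\bar\lambda\in\Lambda$, and hence $W\le V(\bar\lambda,\lambda)\to0$.

First, take times tending to infinity along which $g\to0$. For a constant $c$,
\[
g\ge\langle u,y-\hat y\rangle-c=\sum_i\big(\lambda_is_i(\hat y)-\sqrt{\tau\lambda_i}\big)-c .
\]
So $\lambda$ is bounded along these times, and the observation gives $\liminf W=0$.

Next, put $\theta=\sqrt\tau$, so that $\sqrt{\lambda_i}=\theta/s_i$. The trajectory is $C^1$ after $t_1$. For fixed $\lambda^*\in\Lambda$, differentiation gives
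\begin{equation}\label{dV}
\theta\,\frac{d}{dt}V(\lambda^*,\lambda)=-\D-\langle C(x,u^*),\dot x\rangle+\dot\theta\sum_i\Big(\sqrt{\lambda_i}-\frac{\lambda_i^*}{\sqrt{\lambda_i}}\Big),
\end{equation}
where we used $\langle u-u^*,\dot y\rangle=-\D-\langle C(x,u^*),\dot x\rangle$. Fix $\eta>0$. We claim that \eqref{dV} is negative whenever $t$ is large and $W(t)=V(\lambda^*,\lambda(t))=\eta$.

If not, take a sequence of counterexamples with $t\to\infty$ along which $x$, $\lambda$ and $\lambda^*$ converge. By the observation, $g$ has a positive limit, so $\limsup(-\D)<0$. By continuity of $G$, the velocity $\dot x$ converges to a tangent vector of $X$ at $\bar x$. Since $\bar x$ is an equilibrium for the limit of $u^*$, the term $\langle C(x,u^*),\dot x\rangle$ has a nonnegative limit. The last term in \eqref{dV} tends to $0$ because $\dot\theta\to0$. So \eqref{dV} is eventually negative along the sequence, a contradiction.

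Thus $W$ cannot cross the level $\eta$ upward at late times. Together with $\liminf W=0$, this gives $\limsup W\le\eta$.
\end{proof}

\section{Necessity analysis and the exact condition}\label{nec}

We now show that no controller works in the absence of a convex potential. The assumption in this section is the following.

\medskip
({\bf B}) The set-valued map $M$ on $\R^n$ has a closed graph. On a nonempty open convex set $U$, its values are nonempty, convex and contained in a compact set $K\subset(0,R)^n$. No convex $H:\R^n\to\R$ satisfies $\partial H(u)\subset M(u)$ for all $u\in U$. Finally, either $U=\R^n$ or $M$ is monotone on $\R^n$.
\medskip

The first lemma reduces the failure of \eqref{cond} to finitely many tolls.

\begin{lemma}\label{cert}
Under {\bf (B)} there are rational points $u_1,\dots,u_N$, real numbers $h_1,\dots,h_N$, and $\gamma,\eta>0$ such that $u_i+\eta\B\subset U$ and the compact set $M(u_i+\eta\B)$ lies in the open set
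\[
Y_i=\Big\{y:\ \max_k\big(\langle y,u_k-u_i\rangle-h_k+h_i\big)>2\gamma\Big\},\qquad i=1,\dots,N.
\]
\end{lemma}

\begin{proof}
Enumerate the rational points of $U$ as $u_1,u_2,\dots$. Suppose that for every $N$ there are $y_i\in M(u_i)$ and $h_i\in\R$ with
\begin{equation}\label{afriat}
\langle y_i,u_k-u_i\rangle\le h_k-h_i\qquad(1\le i,k\le N).
\end{equation}
Normalize $h_1=0$. The convex functions $H_N(u)=\max_i(h_i+\langle y_i,u-u_i\rangle)$ are uniformly Lipschitz, vanish at $u_1$, and satisfy $y_i\in\partial H_N(u_i)$. A subsequence converges to a convex function $H$ for which $\partial H(u)$ meets $M(u)$ at every rational $u\in U$. Since the graphs are closed, the same holds at every $u\in U$. So $\nabla H(u)\in M(u)$ wherever the gradient exists in $U$. Taking limits and convex hulls gives $\partial H\subset M$ on $U$, contrary to ({\bf B}).

Hence \eqref{afriat} has no solution for some $N$. The matrices $(\langle y_i,u_k-u_i\rangle)_{i,k}$ with $y_i\in M(u_i)$ form a compact convex set. It is disjoint from the polyhedral cone of matrices that are bounded above entrywise by some $(h_k-h_i)_{i,k}$. Strict separation gives $\lambda_{ik}\ge0$ with
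\[
\sum_k\lambda_{ik}=\sum_k\lambda_{ki}=:\pi_i,\qquad
\sum_i\ \min_{y\in M(u_i)}\sum_k\lambda_{ik}\langle y,u_k-u_i\rangle>0 .
\]
The support of the circulation $\lambda$ is a disjoint union of strongly connected components. Keep one component with a positive contribution, relabel its points, and normalize $\sum_i\pi_i=1$. Then $P_{ik}=\lambda_{ik}/\pi_i$ is an irreducible stochastic matrix with stationary vector $\pi$. Put
\[
\rho_i=\min_{y\in M(u_i)}\sum_kP_{ik}\langle y,u_k-u_i\rangle,\qquad3\gamma=\sum_i\pi_i\rho_i>0 .
\]
The range of $P-I$ is $\pi^\perp$, so there is $h$ with $\rho_i-3\gamma=\sum_kP_{ik}h_k-h_i$ for all $i$. For $y\in M(u_i)$ we obtain
\[
\sum_kP_{ik}\big(\langle y,u_k-u_i\rangle-h_k+h_i\big)\ge3\gamma .
\]
Thus $M(u_i)\subset Y_i$, and upper semicontinuity of $M$ on $U$ provides $\eta$.
\end{proof}

Fix these data. Put $\eps=\eta/(2R\sqrt n)$, and choose an integer $Q\ge2$ with $\|u_k-u_i\|^2<2\eps\gamma Q$ for all $i,k$. We introduce finitely many \emph{labels} $\ell$, each with a vector $p_\ell$ and a number $\chi_\ell$:
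\begin{itemize}
\item a departure label $i$, with $(p,\chi)=(u_i,h_i)$, for each $i$;
\item an arrival label $i'$, with $(p,\chi)=(u_i,h_i+\gamma)$, for each $i$;
\item for each ordered pair $i\ne k$, a chain of $Q-1$ further labels whose pairs $(p,\chi)$ divide the segment from $(u_i,h_i)$ to $(u_k,h_k+\gamma)$ into $Q$ equal parts.
\end{itemize}
For a probability vector $w$ on the labels, write $p(w)=\sum_\ell w_\ell p_\ell$.

\begin{lemma}\label{network}
There is a network $\N_0$ with affine travel times and three kinds of OD pairs:
\begin{itemize}
\item $n$ \emph{visible} pairs, whose flows are described by the counts $y\in[0,R]^n$;
\item one \emph{leader} pair of demand $\delta>0$, with one route for each label and route shares $w$;
\item \emph{follower} pairs, whose flows are described by a vector $v$.
\end{itemize}
Only visible pairs use tolled links. The routes $i$ and $i'$ of the leader differ only in a private last link of constant travel time. The Beckmann function is strictly convex in $v$, its minimizer $v(y,w)$ is interior and linear in $(y,w)$, and its minimum over $v$ is, up to a constant,
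\begin{equation}\label{reduced}
\bar B(y,w)=\frac\eps2\|y\|^2+\frac1{2\eps}\|p(w)-\eps y\|^2+\sum_\ell w_\ell\Big(\chi_\ell-\frac{\|p_\ell\|^2}{2\eps}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Since the $p_\ell$ are rational, there are $b,\delta>0$ and positive integers $m_{\ell j}$ with $p_{\ell j}+b=\eps\delta m_{\ell j}$ for all $\ell$ and $j$. Join the origin of the leader to its destination by disjoint paths, called corridors, one for each label that is not an arrival label. The route $i'$ uses corridor $i$ and has its own last link. Corridor $\ell$ contains $m_{\ell j}$ links of type $j$ in series, for $j=1,\dots,n$. Let $n_j$ be the total number of links of type $j$.

For each $j$, add a tolled link with travel time $\eps y_j$ and an untolled detour link. The $j$th visible pair has demand $R$ and chooses between these two links. For each corridor link $e$ of type $j$, add a follower pair of demand $2L$ that chooses between $e$ and the $j$th detour. Write $L+v_e$ for its flow on the detour. Each visible or follower pair has its own origin and destination, joined by private links to the tails and from the heads of its two links. Origins have no incoming links and destinations have no outgoing links, so there are no other routes.

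Give the $j$th detour and all links of type $j$ a travel time equal to $\eps(1+n_j)$ times the flow. The remaining untolled links get constant travel times. If $z_e$ is the flow of the leader on $e$, then up to an affine function
\[
B=\frac\eps2\|y\|^2+\sum_j\frac{\eps(1+n_j)}2\Big[\sum_{e\text{ of type }j}(z_e-v_e)^2+\Big(\sum_{e\text{ of type }j}v_e-y_j\Big)^2\Big].
\]
Every route has a private link, and adding the same constant to all routes of a pair changes $B$ only by a constant. So we can prescribe the linear part of $B$ freely while keeping all travel times nonnegative. We take it independent of $v$.

The $1+n_j$ quantities that are squared in the $j$th bracket have the sum $(p_j(w)+b)/\eps-y_j$, and are otherwise free as $v$ varies. The bracket is smallest when they are all equal. This determines $v(y,w)$, which is interior if $L$ is large. The $j$th term then equals $(p_j(w)+b-\eps y_j)^2/(2\eps)$. A suitable linear part in $(y,w)$ now gives \eqref{reduced}.
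\end{proof}

Let $\Gamma$ exceed the cost of every route of the leader, at every flow. Insert at the start of each corridor a \emph{gate} link with constant travel time $\Gamma$. This changes $B$ by a constant, and we keep the name $\N_0$.

For $i=1,\dots,N$, define $\N_i$ from $\N_0$ by two changes. The gate of corridor $i$ gets the travel time $\Gamma\min\{1,[s-\delta]_+\}$ at flow $s$. A \emph{blocker} pair of demand $1+\delta$ is added, which chooses between this gate and a private route; all its private links have travel time zero. As long as the whole blocker demand stays on the gate, all other travelers have the same costs in $\N_i$ as in $\N_0$.

\begin{lemma}\label{lock}
On $\N_i$, every flow in $\Eq(M)$ has its counts in $M(u_i+\eta\B)$.
\end{lemma}

\begin{proof}
Take an equilibrium for a toll $u$ with counts $y\in M(u)$. If gate $i$ had a positive travel time, its flow would exceed $\delta$. Some blockers would then use it although they have a free route. So its travel time is zero, and route $i$ is the unique cheapest route of the leader. Therefore $y$ minimizes $\bar B(\cdot,e_i)+\langle u,\cdot\rangle$, which means that
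\begin{equation}\label{vi}
\langle2\eps y-u_i+u,\ z-y\rangle\ge0\qquad\forall z\in[0,R]^n .
\end{equation}
If $U=\R^n$, then $y\in K$ is an interior point of the box. Hence $u=u_i-2\eps y\in u_i+\eta\B$.

If $M$ is monotone, Kakutani's theorem gives $\tilde y\in[0,R]^n$ with $\tilde y\in M(\tilde u)$, where $\tilde u=u_i-2\eps\tilde y\in u_i+\eta\B$. Taking $z=\tilde y$ in \eqref{vi} yields $2\eps\|y-\tilde y\|^2\le-\langle u-\tilde u,y-\tilde y\rangle\le0$. So $y=\tilde y$.
\end{proof}

\begin{theorem}\label{imposs}
Let {\bf (B)} hold. For every well-posed controller, one of the networks $\N_0,\dots,\N_N$ has a selfish persistent trajectory along which $\dist(x(t),\Eq(M))$ does not tend to $0$. All these networks satisfy $\Delta X=[0,R]^n$.
\end{theorem}

\begin{proof}
Assume that every selfish persistent trajectory on $\N_1,\dots,\N_N$ approaches $\Eq(M)$. We construct a trajectory on $\N_0$ that does not. Note first that a rational trajectory on a compact interval can be extended by any absolutely continuous motion that keeps the counts constant. Indeed, the tolls are then those produced under the rule $G=0$.

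The construction proceeds in rounds. Suppose that a selfish trajectory on $\N_0$ has been defined on $[0,t_0]$ and ends with the whole leader demand on an arrival route $i'$. For $t_0=0$ this is a choice of the initial state.

\emph{Step 1: the controller must bring the counts into $Y_i$.}
With the blockers resting on the gate, the given trajectory is also a selfish trajectory on $\N_i$. Extend it on $\N_i$ as follows. During $[t_0,t_0+1]$, move the blockers off the gate and the leader from $i'$ to $i$, at constant rates. Both moves are selfish, and afterwards these two pairs contribute nothing to the gap. From $t_0+1$ on, let the visible and follower pairs use the Smith rule, which is possible by well-posedness. By \eqref{smith} the resulting trajectory is persistent. By our assumption and Lemmas \ref{cert} and \ref{lock}, there is $t_*\ge t_0+2$ with $y(t_*)\in Y_i$.

\emph{Step 2: the same happens on $\N_0$.}
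Copy the motion of $(y,v)$ on $[t_0,t_*]$ to $\N_0$. Keep the leader in corridor $i$, and move it from route $i'$ to route $i$ at a constant rate during $[t_0+1,t_0+2]$. The counts are the same as in Step 1, and hence so are the tolls. The visible and follower pairs have the same costs as in Step 1. So this is a selfish trajectory on $\N_0$.

Let $g_1$ be the contribution of the visible and follower pairs to the gap. The contribution of the leader is at most a constant $c_0>0$, since its routes carry no tolls. Route $i'$ costs $\gamma/\delta$ more than route $i$. Hence, on $[t_0+1,t_0+2]$,
\begin{equation}\label{active}
\D\ge\gamma+g_1^2/q\ge\kappa g^2,\qquad\kappa=\tfrac12\min\{1/q,\ \gamma/c_0^2\}.
\end{equation}

\emph{Step 3: the leader moves to another corridor.}
Keep the counts at $y=y(t_*)$. As $y\in Y_i$, there is $k\ne i$ with
\begin{equation}\label{gain}
\langle y,u_k-u_i\rangle-h_k+h_i>2\gamma .
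\end{equation}
Let $\ell,\ell^+$ be consecutive labels in the chain from $i$ to $k'$, and put $w^s=(1-s)e_\ell+se_{\ell^+}$. By \eqref{reduced}, \eqref{gain} and the choice of $Q$, for all $s\in[0,1]$,
\[
\frac d{ds}\bar B(y,w^s)=\frac1Q\Big(\frac{(2s-1)\|u_k-u_i\|^2}{2\eps Q}-\langle y,u_k-u_i\rangle+h_k+\gamma-h_i\Big)<0 .
\]
This derivative equals $\delta(C_{\ell^+}-C_\ell)$ at the state $(y,w^s,v(y,w^s))$. By compactness, there is $\rho>0$ such that $C_{\ell^+}<C_\ell$ at all states within distance $\rho$ of this segment of states.

Now alternate two moves. First, hold $w=w^s$ fixed and let the followers use the Smith rule until $v$ is within $\rho/2$ of $v(y,w^s)$. This takes finite time: by \eqref{smith} and convexity, $Z=B-\min_vB$ satisfies $\dot Z\le-Z^2/q$, and $B$ is strictly convex in $v$. Second, hold $v$ fixed and increase $s$ by a fixed step that moves the state by less than $\rho/2$. Both moves are selfish, and neither depends on the tolls. After finitely many of them the leader has passed along the whole chain and is on route $k'$. This ends the round.

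Infinitely many rounds give a selfish trajectory on $[0,\infty)$. Inequality \eqref{active} holds on infinitely many disjoint unit intervals, with the same $\kappa$, so the trajectory is persistent. At the end of each round, a flow $\delta$ is on an arrival route. No equilibrium uses such a route, because the corresponding departure route is cheaper. Hence $\dist(x(t),\Eq(M))\ge\delta$ at the end of each round.
\end{proof}

\begin{remark}
The counts of the trajectory constructed on $\N_0$ do not converge either. If they tended to $\bar y$, then by \eqref{gain} the number $\langle\bar y,u_i\rangle-h_i$ would increase by at least $\gamma$ in every late round. This is impossible, as there are finitely many indices.
\end{remark}

We can now state the main result of the paper. Call a network \emph{strictly feasible} for $\Phi$ if $\Delta X\cap\inte\Phi(0)\ne\emptyset$.

\begin{theorem}\label{main}
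Let $\Phi$ be continuous in the Hausdorff distance, with nonempty closed convex values contained in a compact set $K\subset(0,\infty)^n$, and let $\inte\Phi(0)\ne\emptyset$. The following are equivalent.
\begin{enumerate}[\rm(a)]
\item Some well-posed controller solves $M_\Phi$ on every strictly feasible network.
\item For some well-posed controller, every selfish persistent trajectory on every strictly feasible network satisfies $\dist(x(t),\Eq(M_\Phi))\to0$.
\item There is a convex $H:\R^n\to\R$ with $\partial H(u)\subset M_\Phi(u)$ for all $u$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). The map $M_\Phi$ has a closed graph and nonempty convex values in $K$. If (c) fails, then ({\bf B}) holds with $U=\R^n$ and a large $R$. The networks of Theorem \ref{imposs} are strictly feasible, so (b) fails.

Assume (c). For $v\in\R^n$ and $s>0$, every $y\in\partial H(sv)$ satisfies $\langle v,y\rangle=\sigma_{\Phi(sv)}(v)$. Letting $s\downarrow0$, we find $y\in\partial H(0)$ with $\langle v,y\rangle=\sigma_{\Phi(0)}(v)$. Since $v$ is arbitrary, $\Phi(0)\subset\partial H(0)\subset\dom H^*$. So ({\bf A}) holds with $O\supset\inte\Phi(0)$, and Theorem \ref{conv} gives (a).
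\end{proof}

The same results determine the best accuracy when (c) fails. Solving $M_\Phi+\rho\B$ means solving \eqref{iqvip} up to an error $\rho$ in the counts. Define
\[
\rho^*=\inf\{\rho\ge0:\ \partial H(u)\subset M_\Phi(u)+\rho\B\text{ for all }u,\text{ for some convex }H:\R^n\to\R\}.
\]

\begin{corollary}\label{tol}
Let $\Phi$ be as in Theorem \ref{main}, and let $\rho\ge0$ and $R$ satisfy $K+\rho\B\subset(0,R)^n$. A well-posed controller that solves $M_\Phi+\rho\B$ on all networks with $\Delta X\supset[0,R]^n$ exists if $\rho>\rho^*$, and does not exist if $\rho<\rho^*$.
\end{corollary}

\begin{proof}
For $\rho<\rho^*$, apply Theorem \ref{imposs} to $M_\Phi+\rho\B$. For $\rho>\rho^*$, choose $\eta>0$ and $H_0$ with $\partial H_0\subset M_\Phi+(\rho-\eta)\B$, and put $H=H_0+\eta\|\cdot\|$. Then $\partial H\subset M_\Phi+\rho\B$, and $O$ contains $\partial H_0(0)\subset[0,R]^n$. Theorem \ref{conv} applies.
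\end{proof}

\section{Illustration}\label{ill}

\begin{example}{\bf Bounds that move with the tolls.}
The traffic example of \cite{TH} has $\Phi(u)=u+\Omega$, where $\Omega$ is a box. Then $M_\Phi=\partial H$ for $H=\sigma_\Omega+\frac12\|\cdot\|^2$, and $\Psi=\frac12\dist(\cdot,\Omega)^2$. Here $O=\R^n$, and we may take $\Psi_t=\Psi$. The controller reduces to
\[
u=y-P_\Omega(y),
\]
which is a price scheme of Sandholm's type. By Theorem \ref{conv}, the counts converge along every persistent trajectory on every network, and the tolls converge to a solution of \eqref{iqvip}. This includes the network of Proposition \ref{cycle}.
\end{example}

\begin{example}{\bf Hard capacities.}
For $\Phi(u)=\{y:y\le b\}$, the second stage is the link-by-link law
\[
u_j(t)=\frac{e^{-t^2}}{(b_j-y_j(t))^2}.
\]
Suppose that some feasible flow has $y<b$ and that the travelers use any positive multiple of the Smith rule. With the first stage of Theorem \ref{fxt}, no capacity is exceeded after the prescribed time $T_{\max}$. By Theorem \ref{tolls}, the tolls stay bounded and approach the solution set.
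\end{example}

\begin{example}{\bf Coupled bounds.}
Let $\Omega\subset(0,\infty)^n$ be compact and convex with nonempty interior. Let $\Phi(u)=\Omega+Au$, where $\langle Au,u\rangle\ge0$ for all $u$. Then a well-posed controller solving $M_\Phi$ on all strictly feasible networks exists if and only if $A$ is symmetric.

Indeed, $M_\Phi=\partial\sigma_\Omega+A$. If $A$ is symmetric, apply Theorem \ref{conv} to $H(u)=\sigma_\Omega(u)+\frac12\langle Au,u\rangle$. Conversely, $M_\Phi$ is monotone, and on a small ball $U$ about $0$ its values lie in a compact subset of $(0,\infty)^n$. If $\partial H\subset M_\Phi$ on $U$, then $Au=\nabla(H-\sigma_\Omega)(u)$ almost everywhere on $U$, which forces $A=A^T$. So ({\bf B}) holds for every nonsymmetric $A$ of this kind, and Theorem \ref{imposs} applies.

This $\Phi$ satisfies the condition $\|P_{\Phi(u)}(z)-P_{\Phi(v)}(z)\|\le\mu\|u-v\|$ of \cite{DR,TH} with $\mu=\|A\|$. Thus closed-loop solvability can fail for arbitrarily small $\mu$ and hold for arbitrarily large $\mu$.
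\end{example}

\section{Conclusion}\label{concl}

For the constraint maps of Theorem \ref{main}, the road pricing IQVIP can be solved from current counts, on all strictly feasible networks and for all persistent travelers, exactly when its complementarity relation contains a subdifferential. For the IVIP, fixed-time behavior survives as fixed-time feasibility, provided that the travelers satisfy \eqref{super}.

The impossibility theorem uses the fact that the pace of the travelers has no positive lower bound. It does not exclude slow controllers for travelers who follow one fixed rule at all times. Our feedback, for its part, uses exact counts in continuous time, and for hard constraints its gain grows without bound. Sampled or noisy counts and nonseparable travel times remain to be studied.

\end{document}
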